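\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limit distributions of generic degenerate quantum U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu\c{t}\u{a} and Butucea proved that a rescaled quantum $U$-statistic of order $r$ and degeneracy $c$ converges in moments to a polynomial in canonical variables. For $c\geq3$ this polynomial need not be essentially selfadjoint, and they left open whether a limit distribution exists and what it is. We consider a faithful state with simple spectrum on $\C^d$ and any $c\geq 3$. For Lebesgue almost every kernel we construct a law by adding a vanishing absorption term to the limit polynomial. For $d=2$ and $r\geq c+1$, the statistic converges in distribution to this law for almost every kernel. For $d\geq3$ and $r\geq c+3$, its distribution converges to this law in measure with respect to the kernel. For odd $c$ these results apply on open sets of kernels whose limit polynomial is not essentially selfadjoint. A qubit example shows that exceptional kernels do occur.
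\end{abstract}

\section{Introduction}

Take $n$ independent observations with a common law and a symmetric function of $r$ arguments. The average of this function over all subsamples of size $r$ is Hoeffding's $U$-statistic \cite{Hoeffding}. Its asymptotic law is decided by the first non-constant term of the Hoeffding decomposition. If that term has order $c$, the centred statistic multiplied by $n^{c/2}$ converges in distribution to a Gaussian chaos of order $c$ \cite{vdV}.

Gu\c{t}\u{a} and Butucea \cite{GB} introduced the quantum version
$$
U_n=\binom{n}{r}^{-1}\sum_{\beta}K^{(\beta)}.
$$
Here $K$ is a permutation invariant observable of $r$ systems of dimension $d$, the sum runs over the $r$-element subsets of the $n$ systems, and the state is $\rho^{\otimes n}$. Their main theorem says that $n^{c/2}(U_n-\mathbb{E}U_n)$ converges \emph{in moments} to a polynomial $U$ of degree $c$ in classical Gaussian variables and harmonic oscillators. They obtained convergence \emph{in distribution}, which is what one needs to calibrate a test, for $c=1$ and for $r=2$. They asked whether it holds in general, and how the limit could be identified.

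A related question goes back to Kuperberg \cite{Kuperberg}, who proved convergence in distribution for polynomials in fluctuation observables when the state is tracial. Michoel and Nachtergaele \cite{MN} studied a non-tracial case in the setting of large spins. Recent work on quantum $U$-statistics concerns variance, efficiency and concentration \cite{DWC}.

When $U$ is essentially selfadjoint, the standard theory of strong resolvent convergence is available. The difficulty is that this property often fails from degree three on \cite{Nagel,FBL,FSBL}. Different approximations of one polynomial may then select different selfadjoint extensions \cite{Ashhab,FBL2}. For higher order squeezing, these extensions are described in \cite{Teretenkov} by amplitudes on incoming and outgoing rays. We know of no earlier theorem on the limit distribution of $U$-statistics in a faithful state which goes beyond the essentially selfadjoint case.

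In this paper we show that for typical kernels no selfadjoint extension has to be chosen. With $\mathbf N$ the number operator of the oscillators, the limit law has Stieltjes transform
$$
\lim_{\eps\downarrow0}\ \mathbb{E}\,(U-i\eps \mathbf N^{k}-z)^{-1},\qquad k=\lfloor (c-1)/2\rfloor .
$$
Our main result is Theorem \ref{th.main}, in which $\rho$ is faithful with simple spectrum and $c\geq 3$. For qubits and $r\geq c+1$, the statistic converges to this law for Lebesgue almost every kernel. For $d\geq3$ and $r\geq c+3$ we prove a weaker form: the distance to this law tends to zero in measure on the space of kernels. As in the classical theory, the limit depends only on the leading Hoeffding component.

The reason for convergence is that $\rho^{\otimes n}$ is spread over many irreducible representations of $SU(d)$, and the oscillations belonging to different representations cancel. To prove this for $d\geq 3$ we use two known ideas. Averaging over a positive perturbation acts like an imaginary coupling, as in spectral averaging \cite{SW}, and a vanishing absorption term can single out a resolvent \cite{DZ2}. The new step is to construct kernels which are positive on one family of representations and negative on another. The covariance between the two families then becomes an integral of a holomorphic function, and its limit can be computed. For qubits we follow the oscillating phases directly.

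Section \ref{sec.moments} recalls the setting of \cite{GB} and gives a product formula. Section \ref{sec.absorption} constructs the limit, and section \ref{sec.central} constructs the kernels with prescribed signs. The main theorem is stated in section \ref{sec.main} and proved there for $d\geq3$. Section \ref{sec.qubit} treats qubits, and section \ref{sec.examples} contains examples.

\section{Quantum U-statistics and their moments}\label{sec.moments}

Throughout, $\rho$ is a strictly positive diagonal density matrix on $\C^d$, $d\geq2$, with distinct eigenvalues. We fix $c\geq3$ and put $k=\lfloor (c-1)/2\rfloor$, so that $c-2k\in\{1,2\}$. The letter $z$ denotes a point of the upper half-plane, and $C$ denotes constants independent of $n$.

Let $F_1,\dots,F_{d^2-1}$ be a basis of the selfadjoint matrices with $\Tr\rho F=0$, orthonormal for the inner product $\operatorname{Re}\Tr\rho FF'$. We take the first $d-1$ diagonal, and the others proportional to $E_{jl}+E_{lj}$ and $i(E_{jl}-E_{lj})$. The numbers $x_a=\Tr\sigma F_a$ are affine coordinates on the states $\sigma$, with origin at $\rho$.

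Kernels of order $r$ correspond bijectively to real polynomials $f(x)=\Tr\sigma^{\otimes r}K$ of degree at most $r$. The $l$-th Hoeffding component of $K$ corresponds to the homogeneous part $f_l$. We write $U_n(f)$ for the $U$-statistic and extend it complex linearly in $f$. With $(n)_p=n(n-1)\cdots(n-p+1)$,
\begin{equation}\label{eq.monomial}
U_n(x_{a_1}\cdots x_{a_p})=\frac1{(n)_p}\sum_{j_1,\dots,j_p\ {\rm distinct}}F_{a_1}^{(j_1)}\cdots F_{a_p}^{(j_p)} .
\end{equation}

\begin{definition}
Let $\K_{c,r}$ be the real vector space of polynomials $f=f_c+\dots+f_r$. It represents the centred kernels of order $r$ whose Hoeffding components below order $c$ vanish. For $f\in\K_{c,r}$ put $H_n(f)=n^{c/2}U_n(f)$. Let $\mu_{n,f}$ be the distribution of $H_n(f)$ in the state $\rho^{\otimes n}$, with Stieltjes transform
$$
M_n(f,z)=\Tr\rho^{\otimes n}(H_n(f)-z)^{-1}.
$$
\end{definition}

Let $X_a=n^{-1/2}\sum_jF_a^{(j)}$. The Quantum Central Limit Theorem (see \cite{GvW} and \cite[section 4]{GB}) states that for every non-commutative polynomial $\mathsf P$,
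\begin{equation}\label{eq.clt}
\Tr\rho^{\otimes n}\mathsf P(X)\longrightarrow\int\Tr\big(\phi\,\mathsf P(G)\big)\,\gamma(dg).
\end{equation}
Here $\gamma$ is the standard Gaussian law on $\R^{d-1}$, and $G_a=g_a$ for $a<d$. The remaining $G_a$ are non-zero multiples of the coordinates $Q_j,P_j$ of $m=d(d-1)/2$ oscillators on $L^2(\R^m)$. The density matrix $\phi$ is a product of thermal states of positive temperature.

Define Wick polynomials by $\sum_\alpha {:}x^\alpha{:}\,t^\alpha/\alpha!=\exp(t\cdot G-|t|^2/2)$. The limit polynomial of \cite{GB} is $U_f={:}f_c{:}$. For fixed $g$ it gives an element $U_f(g)$ of $\mathcal P_c$, the real space of formally symmetric polynomials of degree at most $c$ in the $Q_j,P_j$.

If $x^\beta$ involves only oscillator coordinates, then ${:}x_1^{c-|\beta|}x^\beta{:}$ is a Hermite polynomial in $g_1$ times ${:}x^\beta{:}$. Hence
\begin{equation}\label{eq.onto}
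f\mapsto U_f(g)\ \text{ maps $\K_{c,r}$ onto $\mathcal P_c$ for almost every $g$.}
\end{equation}

\begin{lemma}\label{lem.product}
Let $\lambda_{ab}(x)=\Tr\sigma F_aF_b$. For polynomials $f,h$ and $n\geq\deg f+\deg h$,
$$
U_n(f)U_n(h)=\sum_{j\geq0}\frac{U_n(\Gamma_j(f,h))}{j!\,(n)_j},\qquad
\Gamma_j(f,h)=\sum\partial_{a_1\dots a_j}f\;\partial_{b_1\dots b_j}h\prod_{l=1}^j(\lambda_{a_lb_l}-x_{a_l}x_{b_l}).
$$
\end{lemma}

\begin{proof}
The operators \eqref{eq.monomial} with $p\leq n$ span the permutation invariant operators. So it suffices to compare expectations in all states $\sigma^{\otimes n}$. Expand $f$ and $h$ in Taylor series at $x(\sigma)$, and use \eqref{eq.monomial} with the centred matrices $F_a-x_a(\sigma)$. A product of two terms has zero expectation unless both occupy the same set of sites. Counting these terms gives the formula.
\end{proof}

For a word $w=(a_1,\dots,a_l)$ let $X_w=X_{a_1}\cdots X_{a_l}$. For an integer $p\geq0$, let $\mathcal O_p$ consist of the sequences $\sum_wb_{w,n}X_w$, with $w$ in a fixed finite set, such that $b_{w,n}=O(n^{-(|w|-p)_+/2})$. Put
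$$
\|u\|_p^2=\sum_{|w|\leq p}\|X_wu\|^2,\qquad W_n=\sum_{|w|\leq k}X_w^*X_w .
$$

\begin{lemma}\label{lem.orders}
\begin{enumerate}
\item[(i)] $Y_\alpha:=n^{|\alpha|/2}U_n(x^\alpha)$ is a polynomial of degree $|\alpha|$ in $X$ whose coefficients are analytic in $n^{-1/2}$ near zero. The limiting polynomial, evaluated at $G$, is ${:}x^\alpha{:}$.
\item[(ii)] If $f$ vanishes to order at least $p\in\mathbb Z$ at the origin, then $n^{p/2}U_n(f)\in\mathcal O_{p_+}$. Moreover $n^kU_n(|x|^{2k})-W_n\in\mathcal O_{2k-1}$.
\item[(iii)] If $(R_n)\in\mathcal O_{2k-1}$ and $\eta>0$, then $|\langle u',R_nu\rangle|\leq \|u'\|_k\big(\eta\|u\|_k+C_\eta\|u\|\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{lem.product} with $f=x_a$ and $h=x^\alpha$ reads
\begin{equation}\label{eq.recursion}
\Big(1-\frac{|\alpha|}n\Big)U_n(x_ax^\alpha)=U_n(x_a)U_n(x^\alpha)-\frac1n\sum_bU_n(\lambda_{ab}\,\partial_bx^\alpha).
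\end{equation}
Since $\lambda_{ab}$ is affine, (i) follows by induction. The rescaled limit of \eqref{eq.recursion} is the Wick recursion ${:}x_ax^\alpha{:}=G_a\,{:}x^\alpha{:}-\sum_b\lambda_{ab}(0)\,{:}\partial_bx^\alpha{:}$. The induction also shows that the top degree part of $Y_\alpha$ can be taken to be $(1+O(1/n))X_w$, for any ordering $w$ of the letters. This gives (ii).

For (iii), let up to $k$ letters of each word act on $u'$ and up to $k-1$ on $u$. Bound each remaining letter by $\|X_a\|\leq C\sqrt n$. The result is at most $C\|u'\|_k\|u\|_{k-1}$. Moving one letter across an inner product gives $\|u\|_p^2\leq C\|u\|_{p-1}\|u\|_{p+1}$, and therefore $\|u\|_{k-1}\leq\eta\|u\|_k+C_\eta\|u\|$.
\end{proof}

Part (i) and \eqref{eq.clt} recover the convergence in moments of $H_n(f)$ to $U_f$ proved in \cite{GB}. In particular $(\mu_{n,f})_n$ is tight.

\section{Oscillator polynomials with absorption}\label{sec.absorption}

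Polynomials in $Q_j,P_j$ have finitely many non-zero entries in each row of the number basis. We let them act on arbitrary vectors by matrix multiplication. We call $E\in\mathcal P_{2k}$ \emph{coercive} if $E\geq C^{-1}\mathbf N^k-C_E$ on finite particle vectors, for some $C>0$ and $C_E\geq0$. Let $\Pi_L$ be the spectral projection of $\mathbf N$ for $[0,L]$.

\begin{lemma}\label{lem.resolvent}
Let $A\in\mathcal P_c$, let $E$ be coercive, and let $\eps>0$ satisfy $2\eps C_E\leq\im z$. For each $\psi\in L^2(\R^m)$, the equation $(A-i\eps E-z)u=\psi$ has exactly one solution $u\in D(\mathbf N^{k/2})$. The operator $(A-i\eps E-z)^{-1}$ so defined has norm at most $2/\im z$. It is the weak limit of $(\Pi_L(A-i\eps E)\Pi_L-z)^{-1}\Pi_L$.
\end{lemma}

\begin{proof}
Taking imaginary parts in the truncated equation gives
$$
\eps C^{-1}\langle u_L,\mathbf N^ku_L\rangle+\tfrac12\im z\,\|u_L\|^2\leq\|\psi\|\,\|u_L\|.
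$$
So the truncated solutions $u_L$ exist, and each weak limit point is a solution in $D(\mathbf N^{k/2})$. It remains to prove uniqueness.

Let $\psi=0$ and $\chi_L=\chi(\mathbf N/L)$, where $\chi$ is Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The operator $A$ changes $\mathbf N$ by at most $c$, and its entries at level $L$ are $O(L^{c/2})$. Hence
$$
|\im\langle\chi_Lu,Au\rangle|\leq CL^{c/2-1}\|(\Pi_{2L+c}-\Pi_{L-c-1})u\|^2\longrightarrow0,
$$
because $c/2-1\leq k$. The quadratic form of $E$ is continuous on $D(\mathbf N^{k/2})$. Letting $L\to\infty$ in $\im\langle\chi_Lu,(A-i\eps E-z)u\rangle=0$ gives $\eps\langle u,Eu\rangle+\im z\|u\|^2=0$. Thus $u=0$.
\end{proof}

\begin{lemma}\label{lem.boundary}
Let $\mathcal X$ be a finite dimensional real space, $0\neq v\in\mathcal X$ and $\delta>0$. Let $\Psi_n$ be uniformly bounded continuous functions on $\{x-i\eps v:x\in\mathcal X,\ 0\leq\eps\leq\delta\}$. Assume that $s\mapsto\Psi_n(x+sv)$ is holomorphic for $-\delta<\im s<0$, and that $\Psi_n\to\Psi$ pointwise where $\eps>0$. Then $\Psi(x):=\lim_{\eps\downarrow0}\Psi(x-i\eps v)$ exists for almost every $x$, and $\Psi_n\to\Psi$ weak-$*$ in $L^\infty(\mathcal X)$.
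\end{lemma}

\begin{proof}
By Fubini's theorem we may take $\mathcal X=\R$ and $v=1$. The function $\Psi$ is bounded and holomorphic in the strip, so it has boundary values by Fatou's theorem. For real $b$, a shift of contour gives
$$
\int e^{-(s-b)^2}\Psi_n(s)\,ds\longrightarrow\int e^{-(s-i\eps-b)^2}\Psi(s-i\eps)\,ds .
$$
Now let $\eps\downarrow0$, and use that translates of a Gaussian span a dense subspace of $L^1(\R)$.
\end{proof}

\begin{corollary}\label{cor.phi}
For almost every $A\in\mathcal P_c$, the limit
$$
\Phi(A,z):=\lim_{\eps\downarrow0}\Tr\phi\,(A-i\eps\mathbf N^k-z)^{-1}
$$
exists for all $z$. It is holomorphic in $z$ and bounded by $1/\im z$. For each fixed $z$ and each coercive $E$, replacing $\mathbf N^k$ by $E$ gives the same limit for almost every $A$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem.boundary} in the direction $E$ to the functions $A\mapsto\Tr\phi\,(\Pi_LA\Pi_L-z)^{-1}\Pi_L$. Their weak-$*$ limit does not depend on $E$. For $E=\mathbf N^k$ the approximants are holomorphic in $z$ and bounded by $1/\im z$. Vitali's theorem then extends convergence from a countable dense set to all $z$.
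\end{proof}

By \eqref{eq.onto} and Fubini's theorem, the function
\begin{equation}\label{eq.limit}
M(f,z):=\int\Phi(U_f(g),z)\,\gamma(dg)
\end{equation}
is defined for almost every $f_c$. It does not depend on the higher components of $f$.

\section{Central observables and kernels of prescribed sign}\label{sec.central}

For $a=2,3$ define the polynomials
$$
C_a=\Tr\sigma^a-\Tr\rho^a,\qquad
Z_a=\begin{cases}C_a,&c\text{ odd},\\ C_2C_a,&c\text{ even},\end{cases}
$$
and the observables
$$
T_n=\big(\sqrt n\,U_n(C_2),\ \sqrt n\,U_n(C_3),\ n^{c/2-k}U_n(Z_2),\ n^{c/2-k}U_n(Z_3)\big).
$$
The polynomials are invariant under unitary conjugation of $\sigma$. Hence the components of $T_n$ commute with all $X_a$, and so with all $U$-statistics.

The linear part of $C_a$ is $\ell_a=a\Tr\rho^{a-1}(\sigma-\rho)$, a non-zero linear form in $x_1,\dots,x_{d-1}$. Thus $T_n$ converges in moments to the classical vector
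$$
T(g)=(\ell_2(g),\ell_3(g),q_2(g),q_3(g)),
$$
where $q_a=\ell_a$ for odd $c$ and $q_a=\ell_2\ell_a-\int\ell_2\ell_a\,d\gamma$ for even $c$. We write $q=(q_2,q_3)$. If $d\geq3$, then $\mathbf 1,\rho,\rho^2$ are linearly independent, and so are the polynomials $q_2,q_3$.

The law of $T$ has exponential tails. Therefore $T_n\to T$ in distribution, and polynomials are dense in the $L^2$ space of this law. By a \emph{box} we mean a product $B\subset\R^4$ of bounded intervals with $\gamma(T\in B)>0$. Its boundary has probability zero, since no component of $T$ is constant.

For $v=(v_2,v_3)\in\R^2$ put
$$
V_v=(v_2Z_2+v_3Z_3)\,|x|^{2k}\in\K_{c,c+3}.
$$
We say that $v$ is \emph{positive on} $B$ if $v_2t_3+v_3t_4>0$ for all $t$ in the closure of $B$.

\begin{lemma}\label{lem.sign}
Let $v$ be positive on $B$. There is a constant $C$ such that, for large $n$,
$$
H_n(V_v)\geq C^{-1}W_n-C\quad\text{on the range of }1_B(T_n).
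$$
Moreover $U_{V_v}(g)\in\mathcal P_{2k}$, and $U_{V_v}(g)\geq C^{-1}\mathbf N^k-C$ whenever $T(g)\in B$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem.product} to $Z_a$ and $|x|^{2k}$, and multiply by $n^{c/2}$. The polynomial $\Gamma_j(Z_a,|x|^{2k})$ vanishes to order at least $c-2j$. By Lemma \ref{lem.orders}(ii), each term with $j\geq1$ lies in $\mathcal O_{2k-1}$, except possibly when $c$ is even and $j=1$.

In that case the Leibniz rule writes the term as a sum of operators $n^kU_n(C_bh)$, with $h$ vanishing to order at least $2k-1$. By Lemma \ref{lem.product} again, such an operator equals $\sqrt nU_n(C_b)\cdot n^{k-1/2}U_n(h)$ modulo $\mathcal O_{2k-2}$. Altogether,
\begin{equation}\label{eq.sign}
H_n(V_v)=(v_2T_{n,3}+v_3T_{n,4})W_n+R_{n,0}+\sum_{j=1}^4T_{n,j}R_{n,j},\qquad (R_{n,j})_n\in\mathcal O_{2k-1}.
\end{equation}
On the range of $1_B(T_n)$ the $T_{n,j}$ are uniformly bounded, and the coefficient of $W_n$ has a positive lower bound. Since the $T_{n,j}$ commute with the $X_a$, the first claim follows from Lemma \ref{lem.orders}(iii).

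Now take a subsequence along which the coefficients of the $R_{n,j}$ converge. By \eqref{eq.clt}, the identity \eqref{eq.sign} passes to the limit. There $X$ and $T_n$ are replaced by $G$ and $T(g)$, and the remainders have degree at most $2k-1$ in $G$. The same estimate applies for each fixed $g$ with $T(g)\in B$, with uniform constants. Finally $\sum_{|w|\leq k}G_w^*G_w\geq C^{-1}\mathbf N^k$.
\end{proof}

\section{Convergence in distribution}\label{sec.main}

We first prove convergence for kernels with a small imaginary part. Fix $z$ and put
$$
M_n^B(f)=\Tr\rho^{\otimes n}1_B(T_n)(H_n(f)-z)^{-1},
$$
where the inverse is taken on the range of $1_B(T_n)$.

\begin{lemma}\label{lem.complex}
Let $v$ be positive on $B$ and $V=V_v$. There is $\delta>0$ such that $|M_n^B(f-i\eps V)|\leq2/\im z$ for all large $n$, all $f\in\K_{c,r}$ and $0\leq\eps\leq\delta$. For $0<\eps\leq\delta$,
\begin{equation}\label{eq.complex}
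M_n^B(f-i\eps V)\longrightarrow\int_{T(g)\in B}\Tr\phi\,\big(U_f(g)-i\eps U_V(g)-z\big)^{-1}\gamma(dg).
\end{equation}
\end{lemma}

\begin{proof}
Let observables act by left multiplication on Hilbert--Schmidt operators, and put $\Omega_n=(\rho^{\otimes n})^{1/2}$. Take $\delta=\im z/(2C)$ with $C$ from Lemma \ref{lem.sign}. As in Lemma \ref{lem.resolvent}, the vector
$$
u_n=(H_n(f)-i\eps H_n(V)-z)^{-1}1_B(T_n)\Omega_n
$$
exists and has norm at most $2/\im z$. For fixed $\eps>0$, the norms $\|u_n\|_k$ are bounded as well.

On the limit side we use $L^2(\R^{d-1}\times\R^m\times\R^m)$, with the $G_a$ acting on the first two groups of variables. Let $\Omega(g,y,y')$ be the square root of the density of $\gamma$ times the integral kernel of $\phi^{1/2}$. By Mehler's formula, $\Omega$ is a non-degenerate Gaussian function whose exponent contains each product $y_jy_j'$ with non-zero coefficient. So the vectors $\mathsf P(G)\Omega$ are exactly the polynomials in $(g,y,y')$ times $\Omega$. These are dense in the Schwartz space.

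Pass to a subsequence along which $\langle\mathsf P(X)\Omega_n,u_n\rangle$ converges for every $\mathsf P$. By \eqref{eq.clt} the limit is bounded by $C\|\mathsf P(G)\Omega\|$. It therefore equals $\langle\mathsf P(G)\Omega,u\rangle$ for a unique $u\in L^2$. The bound on $\|u_n\|_k$ shows that the distributions $G_wu$, $|w|\leq k$, lie in $L^2$.

For a polynomial $h$ on $\R^4$ we have $\|(1_B-h)(T_n)\Omega_n\|\to\|(1_B-h)(T)\Omega\|$, and the limit can be made arbitrarily small. With Lemma \ref{lem.orders}(i) this gives
$$
(U_f-i\eps U_V-z)u=1_B(T)\Omega,\qquad \langle1_B(T_n)\Omega_n,u_n\rangle\to\langle1_B(T)\Omega,u\rangle,
$$
where the equation holds in the sense of tempered distributions.

Expand in Hermite functions of $y$ and $y'$. For almost every $g$ with $T(g)\in B$, each column of the matrix $u(g)$ lies in $D(\mathbf N^{k/2})$. It solves the equation of Lemma \ref{lem.resolvent} with $A=U_f(g)$, $E=U_V(g)$, and $\psi$ the corresponding column of $\Omega(g)$. Uniqueness identifies $\langle1_B(T)\Omega,u\rangle$ with the right side of \eqref{eq.complex}, whatever the subsequence.
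\end{proof}

We write $\operatorname{dist}$ for the L\'evy distance between probability measures on $\R$.

\begin{theorem}[convergence in distribution]\label{th.main}
Let $\rho$ be a faithful state on $\C^d$, $d\geq 2$, with simple spectrum, and let $c\geq3$.
\begin{enumerate}
\item[(i)] For Lebesgue almost every $f_c$, the function \eqref{eq.limit} is the Stieltjes transform of a probability measure $\mu_f$. Its moments are those of $U_f$.
\item[(ii)] If $d\geq3$ and $r\geq c+3$, then for every absolutely continuous probability measure $\mathbb Q$ on $\K_{c,r}$,
$$
\lim_{n\to\infty}\int\operatorname{dist}(\mu_{n,f},\mu_f)\,\mathbb Q(df)=0 .
$$
\item[(iii)] If $d=2$ and $r\geq c+1$, then $\mu_{n,f}\to\mu_f$ weakly for Lebesgue almost every $f\in\K_{c,r}$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (ii) the distance is taken before integrating, so the statement concerns the laws of individual kernels. Equivalently, every sequence of sample sizes tending to infinity has a subsequence along which $\mu_{n,f}\to\mu_f$ for almost every $f$.
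\end{remark}

\begin{proof}[Proof of (ii), and of (i) for $d\geq3$]
Fix $z$ and $r\geq c+3$.

\emph{Step 1: one box.} This step is valid for all $d\geq2$. Put
$$
M^B(f)=\int_{T(g)\in B}\Phi(U_f(g),z)\,\gamma(dg),
$$
and let $v$ be positive on $B$. For fixed $g$ with $T(g)\in B$, apply Corollary \ref{cor.phi} with $E=U_{V_v}(g)$. By \eqref{eq.onto}, Fubini's theorem and dominated convergence, the right side of \eqref{eq.complex} tends to $M^B(f)$ as $\eps\downarrow0$, for almost every $f$. Lemma \ref{lem.boundary} now gives $M_n^B\to M^B$ weak-$*$.

Since $q(g)\neq0$ almost surely, finitely many disjoint boxes of this kind carry all but an arbitrarily small part of the law of $T$. Hence
\begin{equation}\label{eq.weak}
M_n(\cdot,z)\to M(\cdot,z)\quad\text{weak-$*$ in }L^\infty(\K_{c,r}).
\end{equation}

\emph{Step 2: two boxes.} Call $B$ and $B'$ \emph{separated} if some $v$ is positive on $B$ while $-v$ is positive on $B'$. In that case the function
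$$
s\mapsto M_n^B(f+sV_v)\,\overline{M_n^{B'}(f+\bar sV_v)}
$$
is holomorphic and uniformly bounded in a strip below the real axis. Indeed, for $s=-i\eps$ the second argument is $f-i\eps V_{-v}$, so Lemma \ref{lem.complex} applies to both factors. Lemma \ref{lem.boundary} gives $M_n^B\overline{M_n^{B'}}\to M^B\overline{M^{B'}}$ weak-$*$. Combining this with Step 1,
\begin{equation}\label{eq.cov}
\int(M_n^B-M^B)\,\overline{(M_n^{B'}-M^{B'})}\,d\mathbb Q\longrightarrow0 .
\end{equation}

\emph{Step 3: summation.} Let $d\geq3$. Partition $[-L,L)^4$ into cubes of side $\eta$. Cubes of probability zero contribute $o(1)$ and are discarded. By \eqref{eq.cov} and the bound $1/\im z$ on resolvents,
$$
\limsup_n\Big\|\sum_B(M_n^B-M^B)\Big\|_{L^2(\mathbb Q)}^2\leq\frac4{(\im z)^2}\sum_{B,B'\ \text{not separated}}\gamma(T\in B)\,\gamma(T\in B').
$$
The polynomial $q_2(g)q_3(g')-q_3(g)q_2(g')$ is not identically zero. So for almost every $(g,g')$ there is $v$ with $v\cdot q(g)>0>v\cdot q(g')$. The cubes containing $T(g)$ and $T(g')$ are then separated for small $\eta$. Thus the right side tends to zero with $\eta$.

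The complement of $[-L,L)^4$ contributes at most $2\gamma(T\notin[-L,L)^4)/\im z+o(1)$ to $|M_n-M|$. Letting $L\to\infty$, we obtain $M_n(\cdot,z)\to M(\cdot,z)$ in $L^2(\mathbb Q)$.

Every subsequence therefore has a further subsequence along which, for $\mathbb Q$-almost every $f$, convergence holds on a countable dense set of $z$. By tightness, $\mu_{n,f}$ converges along it to a probability measure with Stieltjes transform $M(f,\cdot)$. All moments converge, so by uniform integrability this measure has the moments of $U_f$. This proves (ii). Taking $\mathbb Q$ with a positive density proves (i).
\end{proof}

\section{Qubit kernels}\label{sec.qubit}

For $d=2$ the polynomials $q_2,q_3$ are proportional, and Step 3 fails. We replace it by an explicit criterion for convergence.

Use the Bloch vector $s\in\R^3$ as coordinate, with $\rho$ at $s^0=(0,0,R)$, $0<R<1$. We regard $f_c$ as a form in $s-s^0$ and put
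$$
h(\theta)=f_c(2\sqrt R\cos\theta,2\sqrt R\sin\theta,0).
$$
We call $f$ \emph{regular} if the real zeros of $h$ are simple and $0$ is a regular value of $f$ on the punctured sphere $\{|s|=R\}\setminus\{s^0\}$. For regular $f$, let $\theta_1,\dots,\theta_{2\kappa}$ be the zeros of $h$ on the circle, where $\kappa\geq0$.

For $\beta\in\C^2$ put $p(\beta)=f(\beta^*\sigma_1\beta,\beta^*\sigma_2\beta,\beta^*\sigma_3\beta)$, where the $\sigma_a$ are the Pauli matrices. We use the coordinates
$$
\Lambda=|\beta|^2,\qquad I=|\beta_2|^2,\qquad\vartheta=\arg\beta_1,\qquad\theta=\arg\beta_2-\arg\beta_1 .
$$
Then $s_1+is_2=2\sqrt{I(\Lambda-I)}\,e^{i\theta}$ and $s_3=\Lambda-2I$. The Hamiltonian flow $\dot\beta=-i\,\partial p/\partial\bar\beta$ reads
$$
\dot\Lambda=0,\qquad\dot I=\partial_\theta p,\qquad\dot\theta=-\partial_Ip,\qquad\dot\vartheta=-\partial_\Lambda p .
$$
On $\Lambda=R$, the function $I^{-c/2}p$ is smooth in $(\sqrt I,\theta)$ near $I=0$, where it equals $h(\theta)$. Also $\partial_\Lambda p=O(I^{(c-1)/2})$. Near $s^0$, the zero set of $f$ on the sphere therefore consists of $2\kappa$ arcs, on which
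\begin{equation}\label{eq.ends}
\theta=\theta_\nu+O(\sqrt I),\qquad\dot I=I^{c/2}\big(h'(\theta_\nu)+O(\sqrt I)\big),\qquad d\vartheta/dI=O(I^{-1/2}).
\end{equation}

By regularity, the whole zero set consists of $\kappa$ \emph{loops} based at $s^0$ and finitely many closed curves away from $s^0$. Each loop leaves along an arc with $h'(\theta_\nu)>0$ and returns along one with $h'(\theta_\nu)<0$. Along a trajectory in $\C^2$ above the $a$-th loop, $\vartheta$ has limits at both ends by \eqref{eq.ends}. Define the \emph{holonomy}
$$
\Delta_a=2(\vartheta_{\rm end}-\vartheta_{\rm start})\in\R/2\pi\mathbb Z .
$$
We call $f$ \emph{non-resonant} if $\sum_am_a\Delta_a\neq0$ for all non-negative integers $m_a$, not all zero.

\begin{theorem}\label{th.qubit}
Let $d=2$, $0<R<1$ and $r\geq c\geq3$. If $f\in\K_{c,r}$ is regular and non-resonant, then $\mu_{n,f}$ converges weakly to a law which depends only on $f_c$.
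\end{theorem}

\subsection{The recurrence in a spin sector}

We use the standard decomposition of $n$ qubits by total spin $J/2$, with $J\equiv n\bmod2$ (see \cite{GK}). Realise the spin space as the span $\mathcal V_J$ of the vectors $e_j=|J-j,j\rangle$ in the Fock space of two modes $b_1,b_2$. There $\sum_l\sigma_a^{(l)}$ acts as $b^*\sigma_ab$. Through the $e_j$ we also regard $\mathcal V_J$ as a subspace of $\ell^2(\mathbb N)$.

With $\lambda_\pm=(1\pm R)/2$, the sector $J$ has probability
$$
\pi_n(J)=\frac{2(J+1)}{n+J+2}\binom{n}{(n-J)/2}(\lambda_+\lambda_-)^{(n-J)/2}\,\frac{\lambda_+^{J+1}-\lambda_-^{J+1}}R .
$$
The conditional state is proportional to $\operatorname{diag}((\lambda_-/\lambda_+)^j)$, and it tends to $\phi$ in trace norm as $J\to\infty$. The variable $g_n=(J-nR)/\sqrt{n(1-R^2)}$ is asymptotically standard normal. Since $\pi_n(J+2)/\pi_n(J)\to1$ uniformly for bounded $g_n$,
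\begin{equation}\label{eq.shift}
\sum_J|\pi_n(J+2)-\pi_n(J)|\longrightarrow0 .
\end{equation}

Let $H_{n,J}$ be $H_n(f)$ on $\mathcal V_J$. It has bandwidth at most $r$. Put $t=j^{-1/2}$ and $\zeta=(j/n)^{1/2}$, so that $n^{-1/2}=t\zeta$. We have $b_1^*b_2e_j=\sqrt{j(J-j+1)}\,e_{j-1}$ and $b^*\sigma_3b\,e_j=(J-2j)e_j$. Hence the entries of $j^{-1/2}X_a$ at a bounded distance from site $j$ are analytic functions of $(t,\zeta,g_nt)$ near the origin. Lemma \ref{lem.orders}(i) then gives
\begin{equation}\label{eq.entries}
(j(j+l))^{-c/4}\langle e_j,(H_{n,J}-z)e_{j+l}\rangle=\alpha_l(t,\zeta,g_nt),\qquad\sum_l\alpha_l(0)e^{il\theta}=h(\theta).
\end{equation}
Here the $\alpha_l$ are analytic near the origin and do not depend on $n,J,j$.

If $g_n\to g$, the entries of $H_{n,J}$ converge to those of $U_f(g)$. We include this operator as the case $n=\infty$, $\zeta=0$, and write $H$ for either operator. The next lemma is a uniform estimate of Levinson type (compare \cite{BL}).

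\begin{lemma}\label{lem.modes}
Let $f$ be regular. Fix $z$, an index $q$ and a bound on $|g_n|$. There are $j_0$ and $\delta>0$ with the following property. Let $u\in\mathcal V_J$ (or $u\in\ell^2$ if $n=\infty$) satisfy $(H-z)u\in\C e_q$, and put $v_j=j^{c/4}u_j$. Then for $j_0\leq j\leq\delta n$ we have $|v_j|+\sum_\nu|w_\nu(j)|\leq C\|u\|$ and
\begin{equation}\label{eq.modes}
\Big|v_j-\sum_\nu w_\nu(j)\Big|+\sum_\nu|w_\nu(j+1)-\xi_\nu(j)w_\nu(j)|\leq C\eta_j\|u\|,\qquad\eta_j=j^{-3/2}+(jn)^{-1/2}.
\end{equation}
Here $w_\nu(j)$ is a linear form in $v_{j-r},\dots,v_{j+r}$, and $|\xi_\nu(j)|=1$. The coefficients of $w_\nu$ and the numbers $\xi_\nu$ are smooth functions of $(t,\zeta,g_nt)$, with $\xi_\nu=e^{i\theta_\nu}$ at the origin.
\end{lemma}

\begin{proof}
Write $\alpha_{l,j}$ for the numbers \eqref{eq.entries}. Take $j_0$ large and $\delta$ small. For $j_0/2\leq j\leq4\delta n$ we have $\sum_l\alpha_{l,j}v_{j+l}=0$ and $\alpha_{l,j+1}-\alpha_{l,j}=O(\eta_j)$. Since $H$ is symmetric and $c\geq3$, also $\alpha_{l,j}-\overline{\alpha_{-l,j}}=O(\eta_j)$.

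The Laurent polynomial $D_j(\xi)=\frac12\sum_l(\alpha_{l,j}+\overline{\alpha_{-l,j}})\xi^l$ is real on the unit circle, and its coefficients are close to those of $h$. In a fixed annulus around the circle it therefore has exactly $2\kappa$ zeros $\xi_\nu(j)$, all simple and unimodular. Extend $v$ by zero to $\mathbb Z$, let $(Sv)_j=v_{j+1}$, and put
$$
D_{j,\nu}(\xi)=\frac{D_j(\xi)}{D_j'(\xi_\nu(j))\,(\xi-\xi_\nu(j))},\qquad w_\nu(j)=(D_{j,\nu}(S)v)_j .
$$
Then $1-\sum_\nu D_{j,\nu}=\Psi_jD_j$, where $\Psi_j$ is holomorphic and uniformly bounded in the annulus. Its Laurent coefficients are $O(e^{-2b|l|})$ for some $b>0$.

Let $j_0\leq j\leq2\delta n$. For $|l|\leq j/2$ the recurrence gives
$$
|(D_j(S)v)_{j+l}|\leq C(1+|l|)\,\eta_j\max_{|l'|\leq r}|v_{j+l+l'}| .
$$
For $|l|>j/2$ we use the boundedness of the coefficients of $D_j$ and $e^{-b|l|}\leq C\eta_j$. Now apply to $v$ the identities $1-\sum_\nu D_{j,\nu}=\Psi_jD_j$ and $(\xi-\xi_\nu)D_{j,\nu}=D_j/D_j'(\xi_\nu)$. We obtain \eqref{eq.modes} with $\|u\|$ replaced by
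$$
v_j^*=\sum_le^{-b|l|}|v_{j+l}|,
$$
and with a constant that does not grow as $j_0$ increases and $\delta$ decreases.

It remains to bound $v_j^*$. Let $L=\delta n$, or let $L$ be arbitrary if $n=\infty$. Put $\varpi_j=e^{-b(j-L)_+/2}$ and $\Xi=\sup_j\varpi_j|v_j|<\infty$. Then $\varpi_jv_j^*\leq C\Xi$. For $j\leq j_0+r$ and for $j\geq2\delta n$, the trivial bound $|v_j|\leq j^{c/4}\|u\|$ gives $\varpi_j|v_j|\leq C_{j_0}\|u\|$. For the other $j$ we sum the increments of $|w_\nu|$ from $j_0$, using that $\varpi$ is non-increasing. This gives
$$
\Xi\leq C_{j_0}\|u\|+C(j_0^{-1/2}+\delta^{1/2})\,\Xi .
$$
For large $j_0$ and small $\delta$ the last term is absorbed. Hence $v_j^*\leq C\|u\|$ for $j\leq L$.
\end{proof}

For $n=\infty$, the lemma shows that the \emph{amplitudes}
$$
A_\nu u=|h'(\theta_\nu)|^{1/2}\lim_{j\to\infty}w_\nu(j)\prod_{l=j_0}^{j-1}\xi_\nu(l)^{-1}
$$
exist. Let $A_a^+$ and $A_a^-$ be the amplitudes at the start and at the end of the $a$-th loop, and collect them in maps $A^\pm$ with values in $\C^\kappa$.

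\begin{lemma}\label{lem.green}
If $u\in\ell^2$ and $(U_f(g)-z)u=0$, then $|A^-u|^2-|A^+u|^2=2\im z\,\|u\|^2$.
\end{lemma}

\begin{proof}
Multiply the equation by $\bar u_j$, sum over $j<L$ and take imaginary parts:
$$
\im z\sum_{j<L}|u_j|^2=\im\sum_{j<L\leq j+l}\bar v_j\,\alpha_{l,j}\,v_{j+l}.
$$
As $L\to\infty$ we may replace $\alpha_{l,j}$ by $\alpha_l(0)$ and $v_{L+l}$ by $\sum_\nu w_\nu(L)e^{il\theta_\nu}$. For solutions of the constant coefficient recurrence, the right side does not depend on the position of the cut. So the cross terms between different $\theta_\nu$ vanish. The diagonal terms are
$$
|w_\nu(L)|^2\,\im\sum_{l>0}l\alpha_l(0)e^{il\theta_\nu}=-\tfrac12h'(\theta_\nu)|w_\nu(L)|^2. \qedhere
$$
\end{proof}

\subsection{Comparison of neighbouring sectors}

We need three standard facts of semiclassical analysis \cite[Appendix E]{DZ}. Let $\hat p$ be a symmetric semiclassical differential operator with principal symbol $p$. Let $\psi$ be a compactly microlocalised family, of norm polynomially bounded in $1/\hbar$, with $\|\hat p\psi\|=o(\hbar)$. Say that $\psi$ is bounded at a point if $\|\operatorname{Op}(a)\psi\|=O(1)$ for some $a\in C_c^\infty$ which does not vanish there.
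\begin{enumerate}
\item[(a)] If $a\in C_c^\infty(\{p\neq0\})$, then $\operatorname{Op}(a)\psi\to0$.
\item[(b)] The set of points of $\{p=0\}$ at which $\psi$ is bounded is invariant under the flow of $p$.
\item[(c)] Suppose two such families $\psi,\psi'$ are bounded at every point of an open set. Along a subsequence, $\langle\psi',\operatorname{Op}(a)\psi\rangle\to\int a\,d\mathfrak m$ for all test functions $a$ on that set. Here $\mathfrak m$ is a complex Radon measure with $\int\{p,a\}\,d\mathfrak m=0$.
\end{enumerate}

\begin{lemma}\label{lem.match}
Let $f$ be regular, and let $n\to\infty$ and $J=J_n$ with $g_n\to g$. Fix $Y\in\mathbb N$. Suppose that $u_{n,y}=(H_{n,J+2y}-z)^{-1}e_q$ converges weakly in $\ell^2$ to $u_y$, for $0\leq y<Y$. Then there are unimodular numbers $\omega_a$, independent of $y$, such that
$$
A_a^-u_y=\omega_ae^{iy\Delta_a}A_a^+u_y,\qquad a=1,\dots,\kappa .
$$
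\end{lemma}

\begin{proof}
The limits solve $(U_f(g)-z)u_y=e_q$, so their amplitudes are defined. Put $\hbar=1/n$ and give $\sqrt\hbar\,b$ the symbol $\beta$. By \eqref{eq.recursion}, $U_n(f)$ acts on the sectors as a semiclassical differential operator $\hat p$ on $L^2(\R^2)$ with principal symbol $p$. We may replace $\hat p$ by its symmetric part.

The vectors $\psi_y=n^{(c-2)/4}u_{n,y}\in\mathcal V_{J+2y}$ are microlocalised on $\{\Lambda=R\}$, and
$$
\|\hat p\psi_y\|=O(\hbar^{(c+2)/4})=o(\hbar).
$$
By Lemma \ref{lem.modes} they are bounded at points with $0<I<\delta$. By (b) they are bounded along the lifts of all loops.

Fix $y,y'$ and apply (c) to $\psi=\psi_y$, $\psi'=\psi_{y'}$, on the complement of the lifts of $s^0$ and of the closed curves. By (a), $\mathfrak m$ is carried by the lifted loops. The lift of the $a$-th loop is a cylinder. Its coordinates are the flow time $\tau$ along the loop and the initial value $\vartheta_0$ of $\vartheta$ on the trajectory. Invariance gives $\mathfrak m=d\tau\otimes\mathfrak n_a(d\vartheta_0)$ on this cylinder, for a finite complex measure $\mathfrak n_a$.

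Choose a non-zero $\chi\geq0$ in $C_c^\infty(1,2)$ and a polynomial $\Pi_\nu$ with $\Pi_\nu(e^{i\theta_{\nu'}})=\delta_{\nu\nu'}$. For small $\eps>0$ we compute in two ways the limit of
$$
\Sigma_n=n^{(c-2)/2}\sum_j\chi\Big(\frac j{\eps n}\Big)\,\overline{(\Pi_\nu(S)u_{n,y'})_j}\;(\Pi_\nu(S)u_{n,y})_j .
$$
Write $\mathcal I_\eps=|h'(\theta_\nu)|^{-1}\int\chi(I/\eps)I^{-c/2}dI$.

\emph{First computation.} For $\eps n\leq j\leq2\eps n$, Lemma \ref{lem.modes} gives
$$
j^{c/4}(\Pi_\nu(S)u_{n,y})_j=|h'(\theta_\nu)|^{-1/2}A_\nu u_y\prod_{l=j_0}^{j-1}\xi_\nu(l)+O(\sqrt\eps)+o(1),
$$
where $\xi_\nu$ refers to the sector $J+2y$. To see this, sum \eqref{eq.modes} from a fixed site $L$, use the convergence of coordinates near that site, and then let $L\to\infty$.

Changing $y$ to $y'$ changes $g_nt$ at site $l$ by $O((ln)^{-1/2})$. So the ratio of the two products is $1+O(\sqrt\eps)$. Therefore
\begin{equation}\label{eq.first}
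\Sigma_n=\mathcal I_\eps\big(\overline{A_\nu u_{y'}}\,A_\nu u_y+O(\sqrt\eps)\big)+o(1).
\end{equation}

\emph{Second computation.} Away from $\beta_l=0$, the shift $b_l^*(b_l^*b_l+1)^{-1/2}$ is microlocally pseudodifferential, with principal symbol $e^{-i\arg\beta_l}$. This follows from the functional calculus, by which a $C_c^\infty$ function of $\hbar b_l^*b_l$ is pseudodifferential with principal symbol the same function of $|\beta_l|^2$ \cite[Chapter 8]{DS}. Thus $S$ has symbol $e^{i\theta}$, and the identification of $\mathcal V_{J+2y}$ with $\mathcal V_{J+2y'}$ has symbol $e^{2i(y-y')\vartheta}$. Hence
\begin{equation}\label{eq.second}
\Sigma_n\longrightarrow\int\chi(I/\eps)\,|\Pi_\nu(e^{i\theta})|^2e^{2i(y-y')\vartheta}\,d\mathfrak m .
\end{equation}

Change variables from $\tau$ to $I$ by \eqref{eq.ends}, divide \eqref{eq.first} and \eqref{eq.second} by $\mathcal I_\eps$, and let $\eps\downarrow0$. At the two ends of the $a$-th loop we find
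$$
\overline{A_a^+u_{y'}}\,A_a^+u_y=\int e^{2i(y-y')\vartheta_0}d\mathfrak n_a,\qquad
\overline{A_a^-u_{y'}}\,A_a^-u_y=e^{i(y-y')\Delta_a}\int e^{2i(y-y')\vartheta_0}d\mathfrak n_a .
$$
So the vectors $(e^{-iy\Delta_a}A_a^-u_y)_y$ and $(A_a^+u_y)_y$ have the same outer product. They therefore differ by a unimodular factor.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.qubit}]
Fix $g,z,q$, and let $\mathcal N$ be the kernel of $U_f(g)-z$ in $\ell^2$. By Lemma \ref{lem.green}, $A^-$ is injective on $\mathcal N$. Let $\mathcal E:\C^\kappa\to\mathcal N$ be its inverse on $A^-\mathcal N$, and zero on the orthogonal complement. The same lemma gives $\|A^+\mathcal E\|<1$, since $\mathcal N$ is finite dimensional.

The equation $(U_f(g)-z)u=e_q$ has solutions in $\ell^2$, for instance the weak limits above. The vector $u_*=u-\mathcal EA^-u$ is the same for all of them. It depends on $f$ only through $U_f(g)$, because relabelling the amplitudes or changing their phases does not change $\mathcal EA^-$.

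In the situation of Lemma \ref{lem.match}, put $\Theta_y=\operatorname{diag}(\omega_ae^{iy\Delta_a})$. Then $u_y=u_*+\mathcal E\Theta_yA^+u_y$, and so
$$
u_y=u_*+\mathcal E\Theta_y\sum_{l\geq0}(A^+\mathcal E\Theta_y)^lA^+u_* .
$$
The series converges uniformly in $y$ and $\omega$. Each term of $u_y-u_*$ is a combination of exponentials $e^{iy\sum m_a\Delta_a}$ with $m_a\geq0$ not all zero. By non-resonance, its average over $0\leq y<Y$ tends to zero as $Y\to\infty$, uniformly in $\omega$. By weak compactness it follows that, whenever $g_n\to g$,
\begin{equation}\label{eq.cesaro}
\lim_{Y\to\infty}\limsup_{n\to\infty}\Big|\frac1Y\sum_{y=0}^{Y-1}\langle e_q,(H_{n,J_n+2y}-z)^{-1}e_q\rangle-\langle e_q,u_*(g,z,q)\rangle\Big|=0 .
\end{equation}

By \eqref{eq.shift}, inserting this average over $y$ into the sector decomposition of $M_n(f,z)$ changes it by $o(1)$. Realise the variables $J_n\sim\pi_n$ on one probability space so that $g_n$ converges almost surely. Then \eqref{eq.cesaro} and dominated convergence give
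$$
M_n(f,z)\longrightarrow\sum_q\langle e_q,\phi e_q\rangle\int\langle e_q,u_*(g,z,q)\rangle\,\gamma(dg).
$$
The limit depends only on $f_c$, and tightness completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.main}(iii), and of (i) for $d=2$]
The zeros of $h$ are simple unless the discriminant of the binary form $f_c(s_1,s_2,0)$ vanishes. Next, $0$ is a regular value of $f+t(R-s_3)^c$ on the punctured sphere exactly when $-t$ is a regular value of $f/(R-s_3)^c$. By the theorems of Sard and Fubini, almost every $f$ is regular.

For regular $f$ consider the line
\begin{equation}\label{eq.line}
f+t\,(|s|^2-R^2)(R-s_3)^{c-1},\qquad t\in\R,
\end{equation}
which lies in $\K_{c,r}$ because $r\geq c+1$. Along it, neither $h$ nor the restriction of $f$ to the sphere changes. On $\Lambda=R$ the flow changes only by a phase rotation of $\beta$, at the rate $-2Rt(R-s_3)^{c-1}$. Thus
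$$
\Delta_a(t)=\Delta_a(0)-4Rt\int_{\text{loop }a}(R-s_3)^{c-1}d\tau .
$$
The integrals are positive, and they are finite by \eqref{eq.ends}. So only countably many $t$ are resonant, and Theorem \ref{th.qubit} applies to almost every $f$.

To identify the limit, take $r=c+3$. For each $z$ in a countable dense set, the almost everywhere limit of $M_n(\cdot,z)$ must equal the weak-$*$ limit \eqref{eq.weak}. Both depend only on $f_c$, so they agree for almost every $f_c$. The limit in Theorem \ref{th.qubit} does not depend on $r$, so this settles every $r\geq c+1$. The statement about moments follows from uniform integrability, as before.
\end{proof}

\section{Examples}\label{sec.examples}

We first check that Theorem \ref{th.main} goes beyond the essentially selfadjoint case in every dimension.

\begin{lemma}\label{lem.nonsa}
Let $c=2k+1$, and let $\tilde f$ be the form on $\R^{2m}$ obtained from $f_c$ by setting the classical coordinates to zero. Suppose that one first partial derivative of $\tilde f$ is strictly positive away from the origin. Then for no $g$ is $U_f(g)$ essentially selfadjoint on the Schwartz space.
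\end{lemma}

The hypothesis defines a non-empty open subset of $\K_{c,r}$, as $\tilde f(\xi)=\xi_1|\xi|^{2k}$ shows.

\begin{proof}
Put $A=U_f(g)$. After relabelling and a Fourier transform, we may assume that the variable in question corresponds to $P_1$. Then $i[A,Q_1]$ has a positive definite leading form of degree $2k$. It is coercive, as one sees by anti-normal ordering.

Let $\psi(y)=(1+y^2)^{-3/8}$, and let $F$ be a bounded primitive of $\psi^2$. We evaluate both at $Q_1$. By the Leibniz rule, $\psi^{-1}\,i[A,F]\,\psi^{-1}$ differs from $i[A,Q_1]$ by terms of degree at most $2k-1$, whose coefficients are bounded with all their derivatives. Absorbing these terms, we get for every real $\lambda$
$$
\|(\mathbf N+1)^{1/2}\psi u\|^2\leq C\big(\|(A-\lambda)u\|\,\|u\|+\|u\|^2\big),
$$
with $C$ independent of $\lambda$. This extends to the closure $\bar A$.

Sets on which the left side is bounded are relatively compact in $L^2$, because $|y|\psi(y)\to\infty$. If $\bar A$ were selfadjoint, it would have compact resolvent and hence an orthonormal basis of eigenvectors. By the same inequality this basis would be relatively compact, which is impossible.
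\end{proof}

\begin{ex}
For a qubit, take $c=3$, $r=4$ and
$$
f=s_1|s-s^0|^2+t\,(|s|^2-R^2)(R-s_3)^2 .
$$
Lemma \ref{lem.nonsa} applies. On the sphere $f=2R(R-s_3)s_1$, so $f$ is regular, with the single loop $s_1=0$. For $t=0$ the trajectories above it are $e^{-iu\sigma_1}\beta_0$, $0<u<\pi$, with $du=2R(R-s_3)\,d\tau$. Hence $\Delta(0)=0$ and $\int(R-s_3)^2d\tau=\pi/2$, which gives $\Delta(t)=-2\pi Rt$. So $n^{3/2}U_n(f)$ converges in distribution whenever $Rt$ is irrational.
\end{ex}

\begin{ex}
The exceptional set in Theorem \ref{th.main}(iii) cannot be removed. The mechanism is the parity effect for Jacobi matrices found in \cite{Ashhab}. Take $R=2/3$ and $f=s_1(s_1^2+s_2^2)$.

Let $\sigma_\pm=(\sigma_1\pm i\sigma_2)/2$ and $L_\pm=\sum_l\sigma_\pm^{(l)}$, and let $N_\downarrow$ count the spins pointing down. The sum of $\sigma_+\otimes\sigma_+\otimes\sigma_-$ over ordered triples of distinct sites is $(L_-L_+-2N_\downarrow)L_+$. So $H_{n,J}$ is a Jacobi matrix with zero diagonal and off-diagonal entries
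$$
a_j=\frac{4n^{3/2}}{(n)_3}\sqrt{(j+1)(J-j)}\,\big(j(J-1-j)-(n-J)\big),\qquad0\leq j<J .
$$
Put $\hat\jmath=1+\min(j,J-1-j)$. Uniformly for large $n$ and $J/n$ near $2/3$, we have $|a_j|\asymp\hat\jmath^{\,3/2}$, and the second differences of $\log|a_j|$ are $O(\hat\jmath^{\,-2})$. Therefore
$$
\Big|\frac{a_{2l+1}a_{2l+3}\cdots a_{2j-1}}{a_{2l}a_{2l+2}\cdots a_{2j}}\Big|\asymp|a_{2l}a_{2j}|^{-1/2},\qquad l\leq j .
$$

For odd $J$, these are the moduli of the non-zero entries of $H_{n,J}^{-1}$. The inverse is thus bounded in Hilbert--Schmidt norm. For even $J$ there is a null vector, supported on even sites, with $u_{2j+2}=-a_{2j}u_{2j}/a_{2j+1}$. The same estimate gives $\|u\|\leq C|u_0|$.

Recall that $J\equiv n\bmod 2$. Along odd $n$, the mass that $\mu_{n,f}$ gives to a fixed interval around $0$ tends to zero. Along even $n$, its atom at $0$ stays bounded below. So $\mu_{n,f}$ does not converge.
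\end{ex}

\section{Conclusions and outlook}

For a faithful state with simple spectrum and kernels of sufficiently high order, the convergence in moments of \cite{GB} can be strengthened to convergence in distribution for typical kernels, at every degeneracy $c\geq3$. The limit is the law \eqref{eq.limit}, which depends on the leading Hoeffding component alone.

Two questions remain open. For $d\geq3$ we have proved convergence in measure only, and we do not know whether the full sequence converges for almost every kernel. Moreover, Theorem \ref{th.main} does not cover the lowest orders, namely $r=c$ for qubits and $r\leq c+2$ for $d\geq3$. These kernels form null subsets of the larger spaces, and our proofs use the additional directions $V_v$ and \eqref{eq.line}.

\end{document}
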